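# A Reflection Proof of the Billera–Diaconis Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billera and Diaconis showed that, on a finite set with a positive target distribution π, the Metropolis–Hastings chain is a π-reversible chain nearest to the proposal in a weighted off-diagonal $L^1$ metric, and is the only nearest one that raises no off-diagonal entry. We obtain both assertions from one triangle inequality, by reflecting the proposal in the set of reversible chains. The same argument identifies all the nearest chains. It also applies, up to π-null sets, to arbitrary Markov kernels on a complete separable metric space.

## 1. INTRODUCTION

Suppose that we want to sample from a strictly positive probability distribution π on a finite set $\mathbf X$, and that we can run a Markov chain $K$ on $\mathbf X$. The Metropolis–Hastings algorithm rejects some of the moves of $K$ so as to produce a chain $M$ that is π-reversible:

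$$\pi(x)M(x,y)=\pi(y)M(y,x). \tag{1.1}$$

Summing over $x$ shows that π is then stationary for $M$.

The rule is conveniently written in terms of the *reversal* of $K$,

$$K^*(x,y)=\frac{\pi(y)}{\pi(x)}K(y,x), \tag{1.2}$$

a matrix that need not be stochastic. It reads

$$M(x,y)=\min\bigl(K(x,y),K^*(x,y)\bigr),\qquad x\ne y, \tag{1.3}$$

with $M(x,x)$ chosen to make row $x$ sum to 1. No off-diagonal entry has been raised, so $M(x,x)\ge 0$. For $x\neq y$, both sides of (1.1) equal $\min(\pi(x)K(x,y),\pi(y)K(y,x))$. Thus $M$ is stochastic and π-reversible.

The algorithm is due to Metropolis et al. (1953) and Hastings (1970); Tierney (1998) treats general state spaces. Billera and Diaconis (2001) discovered that $M$ is an $L^1$ projection of $K$ onto the reversible chains. Choi and Huang (2020) adapted their proof to continuous time, where the maximum of $K$ and $K^*$, and its mixtures with the minimum, are projections too. Projections for relative entropy and other divergences are studied by Diaconis and Miclo (2009) and Choi and Wolfer (2023).

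This note gives a simpler proof of the Billera–Diaconis theorem. Reversal is a reflection that fixes every reversible chain. Such a chain is therefore equally far from $K$ and $K^*$, so its distance from $K$ is at least half the distance from $K$ to $K^*$. The chain $M$ is exactly halfway.

The ingredients are known. The equality of the two distances is what Choi and Wolfer (2023, Theorem 3.1), working with $f$-divergences, call the bisection property. That a reversible chain below $K$ is also below $M$ appears in Aldous and Fill (2002, proof of Lemma 11.1) and in Billera and Diaconis (2001, Section 3). Finding shortest paths by reflection goes back to Heron. The contribution here is to let this symmetry replace the computation in the earlier proofs. We have not seen the resulting argument in print, although one so short may be folklore.

Two states already show the idea. Plot $K$ at the point $(u,v)=(\pi(0)K(0,1),\,\pi(1)K(1,0))$. The metric becomes taxicab distance, the reversible chains lie on the line $u=v$, and $K^*$ is the mirror image $(v,u)$. The shortest taxicab routes from $K$ to $K^*$ fill the square in Figure 1, and $M$ is the lowest point at which such a route meets the mirror.

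```
   K* +-------+
      |     / |
      |   /   |
      | /     |
    M +-------+ K
```

FIG. 1. *A two-state chain with $u>v$, its reversal and its Metropolis chain.*

Section 2 contains the theorem and its whole proof. Sections 3 and 4 reuse the argument for other metrics and for general state spaces.

## 2. THE REFLECTION

Write $R(\pi)$ for the set of π-reversible stochastic matrices. By (1.2), these are the stochastic matrices $N$ with $N^*=N$. For real matrices $A,B$ indexed by $\mathbf X$, put

$$d(A,B)=\sum_{x}\sum_{y\ne x}\pi(x)\,|A(x,y)-B(x,y)|. \tag{2.1}$$

Throughout, inequalities between matrices, and the word "between," refer to the off-diagonal entries taken one at a time, with equality allowed. These entries determine a stochastic matrix.

The result to be proved is the following.

**THEOREM 1** (Billera and Diaconis). *Let $K$ be a stochastic matrix on the finite set $\mathbf X$, let $\pi>0$, and let $M$ be given by* (1.3). *Then $d(K,N)\ge d(K,M)$ for every $N\in R(\pi)$. Among the minimizers $N$, the only one with $N\le K$ is $M$.*

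**REMARK 2.1.** The two direct proofs known to us, those of Billera and Diaconis (2001) and Choi and Huang (2020, Theorem 3.1), follow a common plan. They orient pairs of states by a family of half spaces, discard the balanced pairs, write $N(x,y)=K(x,y)+\varepsilon_{xy}$ and eliminate $N(y,x)$. They then apply the reverse triangle inequality term by term and identify the resulting sum with $d(K,M)$. Uniqueness takes a further argument about the signs of the $\varepsilon_{xy}$, for which the discarded pairs must be restored.

The proof below also rests on the triangle inequality, but it applies it once, to three matrices. It needs no half spaces, orientation, perturbation variables or division into cases. Optimality and uniqueness are both read off from the condition for equality.

**REMARK 2.2.** The proof shows more than is stated: *the minimizers are exactly the chains in $R(\pi)$ that lie between $K$ and $K^*$.* It also gives the minimum as

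$$\tfrac12 d(K,K^*)=\tfrac12\sum_{x,y}|\pi(x)K(x,y)-\pi(y)K(y,x)|,$$

which is the total variation formula of Billera and Diaconis (2001, Remark 2.4).

**PROOF OF THEOREM 1.** Let $N\in R(\pi)$. Exchanging $x$ and $y$ in (2.1) gives $d(K,N)=d(K^*,N^*)=d(K^*,N)$. Hence

$$2\,d(K,N)=d(K,N)+d(N,K^*)\ \ge\ d(K,K^*). \tag{2.2}$$

Equality holds exactly when $N$ lies between $K$ and $K^*$, since $|a-t|+|t-b|=|a-b|$ exactly when $t$ lies between $a$ and $b$. The chain $M=\min(K,K^*)$ lies between them. So $M$ is a minimizer, and every minimizer $N$ satisfies $N\ge M$. If also $N\le K$, then $N=N^*\le K^*$, so $N\le M$ and therefore $N=M$. □

## 3. VARYING THE METRIC

The proof uses very little about the absolute value. Let ρ be any metric on $[0,\infty)$, and for nonnegative matrices put

$$d_\rho(A,B)=\sum_x\sum_{y\ne x}\rho\bigl(\pi(x)A(x,y),\,\pi(x)B(x,y)\bigr).$$

Reversal only permutes the terms of this sum, so (2.2) holds for $d_\rho$. Each off-diagonal entry of $M$ equals the corresponding entry of $K$ or of $K^*$, so $M$ again gives equality.

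For uniqueness, suppose that

$$\rho(t,v)\ge\rho(u,v)\quad\text{whenever } t\le u\le v. \tag{3.1}$$

Let $N\in R(\pi)$ satisfy $N\le K$ and $N\ne M$. As before $N\le M$, so $N(x,y)<M(x,y)$ for some $x\ne y$. Put $t=\pi(x)N(x,y)$, and let $u\le v$ be the numbers $\pi(x)K(x,y)$ and $\pi(x)K^*(x,y)$ in increasing order. Then $t<u$, so $\rho(u,t)+\rho(t,v)>\rho(u,v)$, and the inequality in (2.2) is strict. This proves the following.

**PROPOSITION 3.1.** *In the setting of Theorem* 1, *the chain $M$ minimizes $d_\rho(K,\cdot)$ over $R(\pi)$ for every metric ρ on $[0,\infty)$. If ρ satisfies* (3.1), *then $M$ is the only minimizer $N$ with $N\le K$.*

**REMARK 3.1.** Both conclusions apply to $\rho(u,v)=|u-v|^p$ with $0<p\le1$, and to the discrete metric. The latter choice shows that no π-reversible chain differs from $K$ in fewer off-diagonal entries than $M$ does.

## 4. GENERAL STATE SPACES

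Billera and Diaconis (2001, Section 4) also state their theorem for kernels that have densities, off the diagonal, with respect to a fixed σ-finite measure. The reflection argument proves this version and does not need the density assumption.

Take π to be a Borel probability measure on a complete separable metric space $\mathbf X$, and put $E=\{(x,y):x\ne y\}$. For a Markov kernel $K$, let $F_K$ be the restriction of $\pi(dx)K(x,dy)$ to $E$. For a measure $F$ on $E$, let $F^*$ be its image under the swap $(x,y)\mapsto(y,x)$. The swap fixes the diagonal pointwise, so a kernel $N$ is π-reversible exactly when $F_N^*=F_N$. Write $N\le K$ if $F_N\le F_K$, and set

$$d(K,N)=\|F_K-F_N\|,\qquad\text{where } \|F\|=|F|(E).$$

The measure $F_K$ determines $K(x,\cdot)$ for π-almost every $x$. Indeed, the diagonal part of $\pi(dx)K(x,dy)$ is fixed by the requirement that the first marginal be π, and the Borel σ-field is countably generated.

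We define the Metropolis–Hastings kernel $M$ as in Tierney (1998). Let $h(x,y)$ be a density of $F_K$ with respect to the symmetric measure $F_K+F_K^*$, so that $h(y,x)$ is a density of $F_K^*$. Accept a proposed move from $x$ to $y\neq x$ with probability $\min(1,h(y,x)/h(x,y))$, taken to be 1 if $h(x,y)=0$, and otherwise stay at $x$. Then $F_M$ has density $\min(h(x,y),h(y,x))$, that is,

$$F_M=F_K\wedge F_K^*. \tag{4.1}$$

Here the minimum of two measures is formed from their densities and does not depend on the dominating measure. By (4.1), $M$ is π-reversible and $M\le K$.

Suppose in particular that $\pi(dx)=p(x)\mu(dx)$ and that $K(x,dy)=k(x,y)\mu(dy)$ off the diagonal, with μ σ-finite. Then $F_K$ has density $p(x)k(x,y)$ with respect to $\mu\otimes\mu$. For such kernels $d$ is the distance of Billera and Diaconis, and (4.1) describes their Metropolis kernel.

**THEOREM 2.** *Let π be a Borel probability measure and $K$ a Markov kernel on a complete separable metric space. Then $d(K,N)\ge d(K,M)$ for every π-reversible Markov kernel $N$. If equality holds and $N\le K$, then $N(x,\cdot)=M(x,\cdot)$ for π-almost every $x$.*

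**PROOF.** The swap preserves the norm and fixes $F_N$, so

$$2\,d(K,N)=\|F_K-F_N\|+\|F_N-F_K^*\|\ \ge\ \|F_K-F_K^*\|.$$

Take densities with respect to $F_K+F_K^*+F_N$. Equality holds exactly when the density of $F_N$ lies almost everywhere between those of $F_K$ and $F_K^*$. By (4.1), $M$ is therefore a minimizer, and every minimizer $N$ satisfies $F_N\ge F_M$. If also $F_N\le F_K$, then $F_N=F_N^*\le F_K^*$, so $F_N=F_M$. □
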